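# Exact rates and a memory threshold for an urn with random multidrawing and serially dependent addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the urn with random multidrawing and random addition of Crimaldi, Louis and Minelli, for any finite number of colors and without independence in time of the reinforcement factors. Under pathwise conditions of $L\log L$ type we find the exact growth rate of every color, and we show that the usual power law holds if and only if an explicit series converges. We then obtain the limit law of the estimators of the reinforcement means, under short and long memory. For a color whose mean is $\rho<1$ times the largest one, the classical Central Limit Theorem holds conditionally on the factors if and only if their centered partial sums are $o(n^{1-\rho/2})$. We deduce tests that tolerate serial dependence.

**Keywords.** Randomly reinforced urn; Multiple drawing; Random environment; Long memory; Stable convergence; Hypothesis testing.

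## 1. Introduction

In a randomly reinforced urn with multiple drawing, a sample of $N_n$ balls is taken at time $n$. Each sampled ball of color $i$ is put back with $A_{n,i}$ new balls of its color. Two basic problems are to find how fast each color grows and to estimate the means $m_i$ of the factors $A_{n,i}$. We let $m_1$ be the largest mean and set $\rho_i=m_i/m_1$.

For single draws and two colors with bounded i.i.d. factors, May and Flournoy [8] obtained the rate $n^{\rho_i}$ and the asymptotic normality of the sample means. Zhang, Hu, Cheung and Chan [14] treated several colors under an $L\log L$ moment, which they showed cannot be removed. They also allowed adapted factors whose *conditional* means satisfy $\sum_n|m_{n,i}-m_i|/n<\infty$; see also [13].

Crimaldi, Louis and Minelli [2, 3] considered random sample sizes and two colors, with bounded factors that are independent in time. Their main results are the rate $n^{\rho_i}$ [3, Theorem 3.1], under the condition
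$$\sum_n \frac{|E[A_{n,i}]-\rho_iE[A_{n,1}]|}{n}<\infty, \tag{1}$$
and a Central Limit Theorem (CLT) for the estimators [3, Theorem 3.4]. Yang, Hu, Li and Bai [11] extended both to several colors and bounded third moments. Yang, Yan and Jiang [12] proved a functional CLT for a bandit variant, again with independence in time.

In all these theorems the conditional mean of the next factor, given the past, settles down. This already excludes factors driven by a typical two-state Markov chain. Yet in the applications proposed in [3] the factors are poll trends, retweet counts or outcomes of market surveys, for which serial correlation is to be expected. We remove the restriction from both theorems of [3].

- Theorem 3.1 gives an explicit rate with no independence, stationarity, boundedness or convergence of averages. It replaces (1) by a necessary and sufficient condition. Theorem 3.2 extends the criterion to two colors whose averages merge slowly.
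- Theorem 3.4 gives the limit law of the estimators when the factors obey a functional limit theorem. It contains the CLT of [11], now under second moments, and it also yields non-Gaussian limits.
- Theorem 3.7 determines exactly how much dependence the classical CLT for a dominated color can bear. For covariances decaying like $n^{-\alpha}$, the transition is at $\alpha=\rho_i$ (Corollary 3.8 and Remark 3.9).

For the limit laws, but not for the rates, we keep the bounded sample sizes of [3, 11].

The study of logarithmic increments comes from [9, 14, 3], and the summability condition that we call negligibility is used in [13] for a martingale term. Our main step is to treat the factors as known before the draw. Only the sampling then produces martingales, and the factors are handled path by path through summation by parts.

Section 2 describes the model, Section 3 contains the main results, and Section 4 the tests. Appendix A proves two technical lemmas. Appendices B and C collect standard tools.

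## 2. Model specification

There are $d\ge2$ colors, with initial amounts $H_{0,i}>0$. Let $X_{n,i}$ be the number of balls of color $i$ in the $n$th sample, and set
$$H_{n,i}=H_{n-1,i}+A_{n,i}X_{n,i},\qquad S_n=\sum_iH_{n,i},\qquad Z_{n,i}=H_{n,i}/S_n .$$
We assume that, for some filtration $(\mathcal H_n)$:

- **(A1)** $N_n\in\{1,2,\dots\}$ and $A_n\in[0,\infty)^d$ are $\mathcal H_{n-1}$-measurable;
- **(A2)** $X_n$ is $\mathcal H_n$-measurable and, given $\mathcal H_{n-1}$, it is the composition of a uniform sample of size $N_n$ from the urn.

Sampling may be with or without replacement. In the latter case all amounts are integers and $N_n\le S_{n-1}$. The model of [3] satisfies (A1)–(A2) for the filtration denoted there by the same symbol. We have
$$\begin{aligned}E[X_{n,i}|\mathcal H_{n-1}]&=N_nZ_{n-1,i},\\ E[X_{n,i}X_{n,k}|\mathcal H_{n-1}]&=N_nZ_{n-1,i}\big(\delta_{ik}+(N_n-1)Z'\big),\end{aligned}\tag{2}$$
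where $Z'=Z_{n-1,k}$ with replacement and $Z'=(H_{n-1,k}-\delta_{ik})/(S_{n-1}-1)$ without.

Define
$$T_n=\sum_{j\le n}N_j,\qquad T_{n,i}=\sum_{j\le n}X_{j,i},\qquad \widehat m_{n,i}=\frac{\sum_{j\le n}A_{j,i}X_{j,i}}{T_{n,i}\vee1},$$
$$L_{n,i}=1+\sum_{j\le n}N_jA_{j,i},\qquad V_n=N_n\big(1+\max_iA_{n,i}\big).$$

For a sequence $x$, write $\Delta x_n=x_n-x_{n-1}$ and $x_n^*=\max_{k\le n}|x_k|$. Call $x$ *negligible* if $\sum_nx_n^*/n^2<\infty$, or equivalently $\sum_\ell2^{-\ell}x^*_{2^\ell}<\infty$. This implies $x_n=o(n)$, and it holds if $x_n=O(n/\log^{1+\varepsilon}n)$. For the dyadic blocks $I_\ell=\{j:2^{\ell-1}<j\le2^\ell\}$, $\ell\ge0$, put
$$\|w\|_\ell=\max_{j\in I_\ell}(|w_{j-1}|\vee|w_j|)+\sum_{j\in I_\ell}|\Delta w_j|.$$
Then $\|ww'\|_\ell\le\|w\|_\ell\|w'\|_\ell$. Constants in almost sure estimates may be random.

For the rates we assume that, almost surely:

- **(B1)** $\sum_{j\le n}V_j=O(n)$, and $\liminf_n n^{-1}\sum_{j\le n}(A_{j,i}\wedge1)>0$ for each $i$;
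- **(B2)** $\sum_n n^{-1}V_n(1\wedge n^{-\varepsilon}V_n)<\infty$ for each $\varepsilon>0$;
- **(B3)** each color $i$ is either *leading*, meaning that $(L_{n,i}-L_{n,1})_n$ is negligible, or *dominated*, meaning that $\limsup_nL_{n,i}/L_{n,1}<1$.

Conditions (B1) and (B2) imply
$$L_{n,i}\asymp n,\qquad \sum_nV_n^2/n^2<\infty. \tag{3}$$

For $x\ge1$ we have $\sum_nn^{-1}x(1\wedge n^{-\varepsilon}x)\le C_\varepsilon x(1+\log x)$. Hence (B2) holds, whatever the dependence, if the $V_n$ are stochastically dominated by some $V$ with $E[V\log V]<\infty$. In particular, (B1)–(B3) hold for *every* stationary ergodic sequence $(N_n,A_n)$ with $E[V_1\log V_1]<\infty$ and $E[N_1A_{1,1}]>E[N_1A_{1,i}]>0$ for $i\ge2$.

## 3. Main results

**Theorem 3.1** (Exact rates). *Assume (B1)–(B3). The following hold almost surely.*

*(i) $S_n\sim L_{n,1}$ and, for some random variables $W_i\in(0,\infty)$,*
$$H_{n,i}\sim W_i\prod_{j=1}^n\Big(1+\frac{N_jA_{j,i}}{L_{j-1,1}}\Big).$$

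*(ii) Suppose also that $T_n/n\to N$, possibly random, and $L_{n,i}/T_n\to m_i$ for all $i$. Then $\widehat m_{n,i}\to m_i$. Moreover, $H_{n,i}/n^{\rho_i}$ has a limit in $(0,\infty)$ if and only if the series*
$$\sum_n\frac{N_n(A_{n,i}-\rho_iA_{n,1})}{L_{n-1,1}} \tag{4}$$
*converges. In that case*
$$n^{1-\rho_i}Z_{n,i}\to\widetilde Z_i\in(0,\infty),\qquad n^{-\rho_i}T_{n,i}\to\Lambda_i=N\widetilde Z_i/\rho_i. \tag{5}$$

*Proof.* We first show that $S_n-L_{n,1}$ is negligible. By Lemma A.2(b), it suffices to prove this for each of the sums
$$\sum_{j\le n}Z_{j-1,i}(\Delta L_{j,i}-\Delta L_{j,1}). \tag{6}$$
For a leading color, use Lemma B.2(b) and the bound $\|Z_{\cdot,i}\|_\ell=O(1)$ of Lemma A.1.

For a dominated color, choose $\lambda\in(0,1)$ such that $x_n=(L_{n,i}-1)-\lambda(L_{n,1}-1)$ is eventually negative. Since $1/S_n$ is nonincreasing, identity (14) shows that $\sum_{j\le n}\Delta x_j/S_{j-1}$ is bounded above. Lemma A.2(a) then gives $H_{n,i}=O(H_{n,1}^\lambda)=O(n^\lambda)$. So (6) is $O(\sum_{j\le n}j^{\lambda-1}V_j)=O(n^\lambda)$, which is negligible.

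Thus $S_n\sim L_{n,1}$ and, by Lemma A.2(c), the sequence $\log H_{n,i}-\sum_{j\le n}\Delta L_{j,i}/L_{j-1,1}$ converges. By (3), the last sum differs from the logarithm of the product in (i) by a convergent sequence. This proves (i).

For $i=1$ the product equals $L_{n,1}$. Hence $\log H_{n,i}-\rho_i\log L_{n,1}$ differs from the partial sums of (4) by a convergent sequence. As $L_{n,1}\sim m_1Nn$, the criterion follows. Consistency is Lemma A.2(d). It gives $T_{n,i}\sim H_{n,i}/m_i$, and hence (5). ∎

For two colors with equal averages, (B3) can be relaxed to a square-summability condition.

**Theorem 3.2** (Slowly merging averages). *Let $d=2$ and $D_n=L_{n,2}-L_{n,1}$. Assume (B1), (B2) and $\sum_n(D_n^*)^2/n^3<\infty$ almost surely. Then*
$$\log\frac{H_{n,2}}{H_{n,1}}-\sum_{j\le n}\frac{\Delta D_j}{L_{j-1,1}}$$
*converges almost surely. In particular, $Z_{n,1}$ has a limit in $(0,1)$ if and only if (4) converges for $i=2$ and $\rho_2=1$.*

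*Proof.* Let $z_n=Z_{n,2}$ and let $\widetilde S$ be as in Lemma A.2. By (14),
$$\widetilde S_n-L_{n,1}=z_nD_n-F_n,\qquad F_n=\sum_{j\le n}D_j\Delta z_j .$$
By Lemma A.2(b)–(c), the claim holds with $\widetilde S_{j-1}$ in place of $L_{j-1,1}$. Put $u_n=1/(L_{n,1}\widetilde S_n)$. Since $2D_{j-1}\Delta D_j=\Delta(D^2)_j-(\Delta D_j)^2$, the two sums differ by
$$\tfrac12\sum_{j\le n}(zu)_{j-1}\Delta(D^2)_j-\tfrac12\sum_{j\le n}(zu)_{j-1}(\Delta D_j)^2-\sum_{j\le n}(Fu)_{j-1}\Delta D_j .$$
The middle sum converges by (3).

The numbers $e_\ell=2^{-\ell}D^*_{2^\ell}$ are square-summable. We have $\|z\|_\ell=O(1)$, hence $\|F\|_\ell=O(\sum_{r\le\ell}2^re_r)$. Also $\|u\|_\ell=O(4^{-\ell})$, because $u$ is monotone. By Lemma B.2(a), the first sum converges since $\sum_\ell e_\ell^2<\infty$, and the third since
$$\sum_\ell\sum_{r\le\ell}2^{r-\ell}e_re_\ell\le2\sum_\ell e_\ell^2 .\qquad∎$$

**Remark 3.3.** In the settings of [3, 11], the martingale $\sum_{j\le n}N_j(A_j-E[A_j])$ is $o(n^{2/3})$, and (B1)–(B3) hold. By Lemma B.2(b), the factors in the numerator of (4) may be replaced by their means. Condition (1) says precisely that the resulting series converges *absolutely*. So Theorem 3.1 contains the rates of those papers.

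Other rates occur even with independence. Take $d=2$, $N_n=1$ and $A_{n,1}=m_1$. Let the $A_{n,2}\ge1$ be independent and uniformly bounded, with means $m_2+b_n$, where $m_2\le m_1$ and $b_n=O((\log n)^{-2/3})$. Theorems 3.1 and 3.2 give
$$H_{n,2}/H_{n,1}\sim W\,n^{\rho_2-1}\exp\Big(\frac1{m_1}\sum_{j\le n}\frac{b_j}j\Big).$$
For $b_n=b/\log n$, the correction is $(\log n)^{b/m_1}$. For $m_1=m_2$ and $b_n=(\log n)^{-2/3}\cos(\log\log n)$, we get $\liminf Z_{n,1}=0$ and $\limsup Z_{n,1}=1$.

If instead $(A_{n,2})$ is stationary and ergodic, (4) converges together with the one-sided ergodic Hilbert transform $\sum_n(A_{n,2}-m_2)/n$. This can diverge almost surely for bounded sequences [4].

We turn to the fluctuations of the estimators. From now on the factors form an exogenous *environment* $\mathcal E=\sigma(A_n:n\ge1)$. That is, (A2) holds with
$$\mathcal H_n=\mathcal F_n\vee\sigma(N_{n+1}),\qquad \mathcal F_n=\mathcal E\vee\sigma(N_j,X_j:j\le n).$$
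Fix constants $m_1\ge m_i>0$ and put $\xi_n=A_n-m$. We use the following conditions; see Appendix C for stable and mixing convergence.

- **(C1)** $N_n\le C$ for a constant $C$. Almost surely, $\nu_n=E[N_n|\mathcal F_{n-1}]\to N$ and $E[N_n^2|\mathcal F_{n-1}]\to Q$.
- **(C2)** Almost surely, $n^{-1}\sum_{j\le n}\xi_j\xi_j^\top$ tends to a constant matrix $(\sigma_{ik})$, and
$$\lim_{K\to\infty}\limsup_n\frac1n\sum_{j\le n}|\xi_j|^2\mathbf 1_{\{|\xi_j|>K\}}=0 .$$
- **(C3)** For each $i$ there is a positive sequence $(c_{n,i})_n$, regularly varying with index $h_i<1$, such that $n^{1-\rho_i/2}/c_{n,i}\to\kappa_i\in\{0,1\}$. The processes $G_i^{(n)}(t)=c_{n,i}^{-1}\sum_{j\le nt}\xi_{j,i}$ converge jointly in $D([0,1],\mathbb R^d)$, in the mixing sense, to a continuous process $G$. Coordinates of $G$ may vanish.
- **(C4)** With $R_{n,i}=\sum_{j\le n}\nu_j\xi_{j,i}$,
$$E[R_{n,i}^*]=O(c_{n,i}),\qquad\max_{k\le n}\Big|\sum_{j\le k}(\nu_j-N)\xi_{j,i}\Big|=o_P(c_{n,i}).$$

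If $\nu_n$ is constant, as for i.i.d. sample sizes independent of the past and of the environment, then (C2)–(C4) concern the environment alone. Integrals against $dG_i$ are defined by integration by parts, and at $0$ as limits in $L^1$.

**Theorem 3.4** (Limit law of the estimators). *Assume (C1)–(C4). Then (5) holds almost surely for every color. Set $Z_i=\lim_nZ_{n,i}$ and*
$$\Theta_{ik}=\sigma_{ik}\big[\delta_{ik}+(Q/N-1-N)\sqrt{Z_iZ_k}\big].$$
*Jointly in $i$ and in finitely many $t\in(0,1]$,*
$$\frac n{c_{n,i}}\big(\widehat m_{\lfloor nt\rfloor,i}-m_i\big)\xrightarrow{\ stably\ }t^{-\rho_i}\Big[\frac{\kappa_i}{\sqrt{\Lambda_i}}Y_i(t^{\rho_i})+\rho_i\int_0^ts^{\rho_i-1}\,dG_i(s)\Big].$$
*Conditionally on the original probability space, $Y$ is a Brownian motion with covariance matrix $\Theta$. The process $G$ is independent of that space and of $Y$.*

*Proof.* We have $T_{n,i}(\widehat m_{n,i}-m_i)=M_{n,i}+B_{n,i}$, where
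$$M_{n,i}=\sum_{j\le n}(X_{j,i}-\nu_jZ_{j-1,i})\xi_{j,i},\qquad B_{n,i}=\sum_{j\le n}Z_{j-1,i}\Delta R_{j,i}.$$

*Step 1: the rates.* By (C4) and $h_i<1$, each $R_{\cdot,i}$ is almost surely negligible. Steps 1 and 2 use nothing else from (C3)–(C4).

Martingale convergence and Kronecker's lemma give $T_n/n\to N$. They also give $\sum_{j\le n}(N_j-\nu_j)\xi_j=o(n^{2/3})$, since $\sum_j|\xi_j|^2j^{-4/3}<\infty$. So $L_{n,i}-m_iT_n$ is negligible, and therefore so is $L_{n,i}-\rho_iL_{n,1}$. This yields (B3) and, by Lemma B.2(b), the convergence of (4).

The bound $\sum_{j\le n}V_j^2=O(n)$ gives (B2) and the first half of (B1). The second half follows from $\liminf n^{-1}\sum_{j\le n}A_{j,i}\ge m_i/C$ and the inequality $x\le K(x\wedge1)+x^2/K$, with $K$ large. Theorem 3.1 now gives (5).

*Step 2: the sampling term.* By (2) and $H_{n,k}\to\infty$,
$$\operatorname{Cov}(X_{j,i},X_{j,k}|\mathcal F_{j-1})=\delta_{ik}\nu_jZ_{j-1,i}+(Q-N-N^2+o(1))Z_{j-1,i}Z_{j-1,k}.$$
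Let $\bar\rho=(\rho_i+\rho_k)/2$. Multiplied by $j^{1-\bar\rho}$, this covariance tends to
$$N\sqrt{\widetilde Z_i\widetilde Z_k}\,\big[\delta_{ik}+(Q/N-1-N)\sqrt{Z_iZ_k}\big],$$
which vanishes unless $i=k$ or $\rho_i=\rho_k=1$. By (C2) and Lemma B.2(c), the predictable covariations satisfy
$$n^{-\bar\rho}\langle M_i,M_k\rangle_{\lfloor nt\rfloor}\to\sqrt{\Lambda_i\Lambda_k}\,\Theta_{ik}\,t^{\bar\rho}\quad\text{a.s.}$$

Moreover $|\Delta M_{j,i}|\le C|\xi_j|$. So, for each $K$, the conditional Lindeberg sum of $n^{-\rho_i/2}M_{n,i}$ is eventually at most
$$C'n^{-\rho_i}\sum_{j\le n}j^{\rho_i-1}|\xi_j|^2\mathbf 1_{\{|\xi_j|>K\}},$$
with $C'$ not depending on $K$. By (C2) and Lemma B.2(c), the Lindeberg sum tends to $0$ almost surely.

We may work on the Polish space of the sequences $(N_n,X_n,A_n)$ and take a regular conditional distribution given $\mathcal E=\mathcal F_0$. For almost every environment, $M$ is then a square-integrable martingale and the two limits above remain valid. Let $U_n$ be a fixed finite linear combination of the variables $n^{-\rho_i/2}M_{\lfloor nt\rfloor,i}$. Let $v$ be the conditional variance of the same combination of the $\sqrt{\Lambda_i}Y_i(t^{\rho_i})$. Theorem C.1 gives, for each bounded random variable $\eta$,
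$$E[\eta e^{\mathrm iU_n}|\mathcal E]\to E[\eta e^{-v/2}|\mathcal E]\quad\text{a.s.}$$
As $G^{(n)}$ is $\mathcal E$-measurable, (C3) yields, for bounded continuous $f$,
$$E[\eta e^{\mathrm iU_n}f(G^{(n)})]=E\big[E[\eta e^{-v/2}|\mathcal E]f(G^{(n)})\big]+o(1)\to E[\eta e^{-v/2}]\,E[f(G)]. \tag{7}$$

*Step 3: the environment term.* Fix $i$ and drop it from the notation. By Lemma A.1 and (5),
$$\|Z\|_\ell=O(2^{\ell(\rho-1)}). \tag{8}$$
Put $z_n(s)=n^{1-\rho}Z_{\lfloor ns\rfloor}$, $z(s)=\widetilde Zs^{\rho-1}$ and $r_n(s)=R_{\lfloor ns\rfloor}/c_n$. For $0<\varepsilon<t/2$, identity (14) gives
$$\frac{n^{1-\rho}}{c_n}\big(B_{\lfloor nt\rfloor}-B_{\lfloor n\varepsilon\rfloor}\big)=[z_nr_n]_\varepsilon^t-\int_{(\varepsilon,t]}r_n\,dz_n .$$
Almost surely, $z_n\to z$ uniformly on $[\varepsilon,1]$, with total variations that are bounded by (8). By (C4), replacing $r_n$ by $NG^{(n)}$ therefore costs $o_P(1)$.

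We may also replace $z_n$ by $z$. Indeed, approximate $G^{(n)}$ by a step function on a fixed grid of mesh $\delta$. The integral of this step function against $d(z_n-z)$ is $o_P(1)$. The approximation error is at most the $\delta$-modulus of continuity of $G^{(n)}$ times the total variation of $z_n-z$. Since $G$ is continuous, this error vanishes in probability as $n\to\infty$ and then $\delta\to0$. Thus
$$\frac{n^{1-\rho}}{c_n}\big(B_{\lfloor nt\rfloor}-B_{\lfloor n\varepsilon\rfloor}\big)=N\widetilde Z\int_\varepsilon^ts^{\rho-1}dG^{(n)}(s)+o_P(1). \tag{9}$$

By (8) and Lemma B.2(a), there is a finite random variable $C''$ such that
$$\frac{n^{1-\rho}}{c_n}|B_{\lfloor n\varepsilon\rfloor}|\le C''\sum_{2^\ell\le2\varepsilon n}\frac{2^{\ell(\rho-1)}R^*_{2^\ell}}{n^{\rho-1}c_n}.$$
The sequence $n^{\rho-1}c_n$ is regularly varying with index $\rho+h-1\ge\rho/2$. By (C4) and Potter's bounds, the last sum has expectation $O(\varepsilon^{\rho/4})$, uniformly in $n$.

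Since $N\ge1$, we also have $|G^{(n)}(s)|\le|r_n(s)|+o_P(1)$, and Fatou's lemma gives $E|G(s)|=O(s^h)$. Hence $\int_\varepsilon^ts^{\rho-1}dG$ converges in $L^1$ as $\varepsilon\to0$.

*Step 4: conclusion.* Write
$$\frac n{c_{n,i}}(\widehat m_{\lfloor nt\rfloor,i}-m_i)=\frac{n^{\rho_i}}{T_{\lfloor nt\rfloor,i}}\Big[\frac{n^{1-\rho_i/2}}{c_{n,i}}\frac{M_{\lfloor nt\rfloor,i}}{n^{\rho_i/2}}+\frac{n^{1-\rho_i}}{c_{n,i}}B_{\lfloor nt\rfloor,i}\Big].$$
The prefactor tends to $t^{-\rho_i}/\Lambda_i$, and $N\widetilde Z_i=\rho_i\Lambda_i$. For fixed $\varepsilon$, apply (7), (9) and the continuous mapping theorem. Then let $\varepsilon\to0$, using the last two estimates of Step 3 and the usual approximation argument [1, Theorem 3.2]. ∎

**Corollary 3.5** (Short memory). *Assume (C1)–(C4) with $c_{n,i}=n^{1-\rho_i/2}$. Suppose that $G$ is a Brownian motion with covariance matrix $\Gamma$, and that $G_i=0$ when $\rho_i<1$. Then $\big(\sqrt{T_{n,i}}(\widehat m_{n,i}-m_i)\big)_i\to\mathcal N(0,\Sigma)$ stably, where*
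$$\Sigma_{ik}=\delta_{ik}\sigma_{ii}+\sqrt{Z_iZ_k}\,\big[(Q/N-1)\sigma_{ik}+N(\Gamma_{ik}-\sigma_{ik})\big].$$
*Given (C1), the hypotheses hold, with $\Gamma=\sigma$ on the leading colors, under the following conditions:*

- *$A_n$ is independent of the vector formed by $N_n$, $X_n$ and all earlier variables;*
- *the $|A_n|$ are stochastically dominated by a square-integrable variable;*
- *$\operatorname{Cov}(A_n)\to\sigma$ and $\sum_{j\le n}|E[A_{j,i}]-m_i|=o(n^{1-\rho_i/2})$.*

*Proof.* For the first claim, take $t=1$ in Theorem 3.4 and note that $\Lambda_i=NZ_i$ when $\rho_i=1$.

Under the listed conditions, $(A_j)_{j\ge n}$ is independent of $N_n$, $X_n$ and the past. So conditioning on all of $\mathcal E$ does not change the conditional laws of $N_n$ and $X_n$. The strong law for independent variables dominated by an integrable one gives (C2).

The drift $E[A_j]-m$ contributes $o(c_{n,i})$ to the sums in (C3)–(C4), so there we may center $\xi_j$. The Lindeberg form of Donsker's theorem gives (C3), and Doob's inequality gives the first half of (C4). For the second half, write $\nu_j-N=(\nu_j-\nu_r)+(\nu_r-N)$ for $j>r$. Doob's inequality in the natural filtration and the Cauchy–Schwarz inequality give
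$$\limsup_nn^{-1/2}E\max_{k\le n}\Big|\sum_{j\le k}(\nu_j-N)\xi_{j,i}\Big|\le\text{const}\cdot\sup_{j\ge r}\|\nu_j-N\|_{L^2}.$$
Let $r\to\infty$. ∎

**Remark 3.6.** Corollary 3.5 contains [11, Theorem 4.2], and the term $N(\Gamma_{ik}-\sigma_{ik})$ is the effect of serial correlation. The June 2022 version of [3] states its CLT without the factor $\sqrt{Z_1Z_2}$ in $\Sigma_{12}$, and without a rate for the convergence of the means. Both appear in [11]. A rate is needed: if $E[A_{n,i}]-m_i=bn^{-\rho_i/2}$, Theorem 3.4 shows that the limit is shifted by $2b\sqrt{\Lambda_i}$.

The next result assumes neither stationarity nor a limit theorem for the environment.

**Theorem 3.7** (Criterion for a dominated color). *Assume (C1) with $\nu_n=N$ constant, and (C2). Suppose that $m_1>m_k$ for all $k\ge2$, and that every $R_{\cdot,k}$ is almost surely negligible. Let $i\ge2$. For almost every environment, the conditional law of $\sqrt{T_{n,i}}(\widehat m_{n,i}-m_i)$ given $\mathcal E$ converges to $\mathcal N(0,\sigma_{ii})$ if and only if*
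$$\sum_{j\le n}(A_{j,i}-m_i)=o(n^{1-\rho_i/2}). \tag{10}$$

*Proof.* Freeze the environment, and drop $i$ where possible. Steps 1 and 2 above apply. So (5) and (8) hold, and $M_n/\sqrt{T_{n,i}}\to\mathcal N(0,\sigma_{ii})$ stably. If (10) holds, then $B_n=o(n^{\rho/2})$ by (8) and Lemma B.2(a). This proves sufficiency.

For necessity, take a positive deterministic sequence $y$ with
$$\Delta y_j=y_{j-1}\frac{A_{j,i}-A_{j,1}}{m_1j}\quad\text{for large }j.$$
The series $\sum_j\xi_j/j$ converges by Lemma B.2(b), and $\sum_j|A_j|^2/j^2<\infty$. So we may normalize $y$ to have $y_n\sim n^{\rho-1}$. Then $\|1/y\|_\ell=O(2^{\ell(1-\rho)})$. Define the deterministic sequences
$$\beta_n=\sum_{j\le n}y_{j-1}\Delta R_j,\qquad\mu_n=1+\max_{1\le k\le n}k^{-\rho/2}|\beta_k| .$$
As $R_n=\sum_{j\le n}\Delta\beta_j/y_{j-1}$, Lemma B.2(a) gives $R_n=O(n^{1-\rho/2}\mu_n)$. It also shows that (10) follows from $\beta_n=o(n^{\rho/2})$.

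Let $\chi_j=\Delta H_{j,i}-Z_{j-1,i}\Delta S_j$, so that $\Delta Z_j=\chi_j/S_j$. By (2),
$$E[\chi_j|\mathcal F_{j-1}]=NZ_{j-1,i}\Big(A_{j,i}-\sum_kZ_{j-1,k}A_{j,k}\Big),\qquad E[\chi_j^2|\mathcal F_{j-1}]=O(j^{\rho-1}|A_j|^2).$$
Since $S_j\sim m_1Nj$, $Z_{j,1}\to1$ and $Z_{j,i}\sim\widetilde Zy_j$, we obtain
$$\Delta Z_j=\widetilde Z\Delta y_j+\epsilon_j+o\big(|\Delta Z_j|+j^{\rho-2}|A_j|\big),\qquad\epsilon_j=\frac{\chi_j-E[\chi_j|\mathcal F_{j-1}]}{m_1Nj}.$$

The martingale differences $R_j\epsilon_j/(j^{\rho/2}\mu_j)$ have conditional variances $O(j^{-1-\rho}|A_j|^2)$, which are summable. By Kronecker's lemma, $\sum_{j\le n}R_j\epsilon_j=o(n^{\rho/2}\mu_n)$. The remainder terms multiplied by $R_j$ sum to the same order, by (8) and summation over dyadic blocks. Also $R_n(Z_n-\widetilde Zy_n)=o(n^{\rho/2}\mu_n)$. Hence (14) gives
$$B_n=\widetilde Z\beta_n+o(n^{\rho/2}\mu_n)\quad\text{a.s.}$$

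If $\mu$ is unbounded, then $|B_n|/n^{\rho/2}\to\infty$ along the times at which $\mu$ increases, and the laws are not tight. Suppose instead that $\mu$ is bounded and that $n^{-\rho/2}\beta_n\to b\ne0$ along a subsequence. The limit along it is a $\mathcal N(0,\sigma_{ii})$ variable plus $b\widetilde Z/\sqrt\Lambda$. The added term has a fixed strict sign, so the limit law is not $\mathcal N(0,\sigma_{ii})$. Thus the CLT forces $\beta_n=o(n^{\rho/2})$. ∎

**Corollary 3.8** (The three regimes). *Assume (C1) with $\nu_n$ constant. Let $(A_n)$ be stationary, ergodic and square-integrable, with mean $m$. Suppose that $s_{n,k}^2=\operatorname{Var}(\sum_{j\le n}A_{j,k})=O(n^{2-\varepsilon})$ for all $k$ and some $\varepsilon>0$. Let $\rho_i<1$.*

*(i) If $s_{n,i}=o(n^{1-\rho_i/2})$, then $\sqrt{T_{n,i}}(\widehat m_{n,i}-m_i)\to\mathcal N(0,\sigma_{ii})$ stably.*

*Suppose now that $s_{n,i}$ is regularly varying and that $s_{n,i}^{-1}\sum_{j\le nt}\xi_{j,i}$ converges weakly in $D[0,1]$ to a continuous process $G_i$. Put $J=\rho_i\int_0^1s^{\rho_i-1}dG_i$.*

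*(ii) If $s_{n,i}\sim bn^{1-\rho_i/2}$ with $b>0$, the limit in (i) becomes $\sqrt{\sigma_{ii}}\,U+b\sqrt{\Lambda_i}\,J$. Here $U$ is standard normal, and $U,J,\Lambda_i$ are independent.*

*(iii) If $s_{n,i}/n^{1-\rho_i/2}\to\infty$, then $(n/s_{n,i})(\widehat m_{n,i}-m_i)\to J$ stably.*

*Proof.* The ergodic theorem gives (C2). Splitting partial sums according to the binary expansion of their length gives
$$\|R^*_{2^\ell,k}\|_{L^2}\le N\sum_{r\le\ell}2^{(\ell-r)/2}s_{2^r,k}.$$
So a bound $O(c_n)$ or $o(c_n)$ passes from $s_{n,k}$ to $\|R^*_{n,k}\|_{L^2}$ whenever $c_n$ is regularly varying with index greater than $1/2$.

For $k\ne i$, take $c_{n,k}=n^h$ with $h<1$ close to $1$, so that $G_k=0$. Take $c_{n,i}=n^{1-\rho_i/2}$ in (i)–(ii), and $c_{n,i}=s_{n,i}$ in (iii). The convergence in (C3) is mixing by Appendix C, and Theorem 3.4 applies. ∎

**Remark 3.9.** All three regimes occur with bounded integer factors. Let $(g_n)$ be a stationary standard Gaussian sequence with correlations $\sim cn^{-\alpha}$, where $c>0$ and $0<\alpha<1$. Take $N_n=1$, $A_{n,1}=m_1\ge2$ and $A_{n,2}=1+\mathbf 1_{\{g_n>0\}}$.

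By [10], $s_{n,2}\sim bn^h$ with $h=1-\alpha/2$, and $G_2$ is a fractional Brownian motion. The three cases are therefore $\alpha>\rho_2$, $\alpha=\rho_2$ and $\alpha<\rho_2$. In the last two,
$$E[J^2]=\rho_2^2\,h(2h-1)\int_0^1\!\!\int_0^1(st)^{\rho_2-1}|s-t|^{2h-2}\,ds\,dt>0 .$$
If the indicator is replaced by $\mathbf 1_{\{|g_n|>1\}}$ and $2\alpha<\rho_2$, then $G_2$ is a Rosenblatt process [10]. The limit $J$ is then a nonzero element of the second Wiener chaos, so it is not Gaussian.

## 4. Test

Let $d=2$ and consider $\mathsf H_0:m_1=m_2$ against $\mathsf H_1:m_1>m_2$. Set $\delta_n(t)=t(\widehat m_{\lfloor nt\rfloor,1}-\widehat m_{\lfloor nt\rfloor,2})$. For an integer $q\ge2$, define
$$v_{n,q}=\sum_{r=1}^q\Big(\delta_n(\tfrac rq)-\delta_n(\tfrac{r-1}q)-\tfrac1q\delta_n(1)\Big)^2,$$
$$t_{n,q}=\frac{\delta_n(1)}{\sqrt{q\,v_{n,q}/(q-1)}},\qquad\zeta_{n,q}=\frac{\delta_n(1)\sqrt{v_{n,q^2}}}{v_{n,q}}.$$
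Both statistics are set to $+\infty$ if $v_{n,q}=0$. The first is a block $t$-statistic, as in [6]. The second compares quadratic variations at two scales, in the spirit of [7].

**Proposition 4.1** (Level and consistency). *Assume (C1)–(C4). Under $\mathsf H_0$, suppose also that $c_{n,1}=c_{n,2}=c_n$, with index $h$, and that $G_1-G_2$ is a nonzero constant multiple of a fractional Brownian motion of index $h$.*

*(i) Under $\mathsf H_0$ with $h=1/2$, $t_{n,q}$ converges in law to Student's distribution with $q-1$ degrees of freedom.*

*(ii) Let $z_{1-\theta}$ be the standard normal quantile of order $1-\theta$. Under $\mathsf H_0$, for every $h\in[1/2,1)$,*
$$\lim_{q\to\infty}\limsup_{n\to\infty}\big|P(\zeta_{n,q}>z_{1-\theta})-\theta\big|=0 .$$

*(iii) Under $\mathsf H_1$, both statistics tend to $+\infty$ almost surely, for each $q$.*

*Proof.* Under $\mathsf H_0$, Theorem 3.4 shows that the finite-dimensional laws of $(n/c_n)\delta_n$ converge to those of
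$$\kappa_1\big(Y_1/\sqrt{\Lambda_1}-Y_2/\sqrt{\Lambda_2}\big)+G_1-G_2 .$$
Since $\kappa_1=1$ forces $h=1/2$, this process has the law of $\tau\mathbb B$, with $\mathbb B$ a standard fractional Brownian motion of index $h$ and $\tau>0$ independent of $\mathbb B$. Both statistics are scale invariant, so they converge in law to the same functionals of $\mathbb B$. This gives (i).

Let $v_q$ be the sum $v_{n,q}$ computed from $\mathbb B$. By self-similarity, $q^{2h-1}v_q$ has the law of the empirical variance of $q$ consecutive unit increments of $\mathbb B$. By ergodicity, it tends to $1$ in probability. Hence $\sqrt{v_{q^2}}/v_q\to1$ in probability, which gives (ii).

Under $\mathsf H_1$ we have $\delta_n(t)\to t(m_1-m_2)$, so $v_{n,q}\to0$ almost surely. The Cauchy–Schwarz inequality gives $v_{n,q}\le q\,v_{n,q^2}$, and (iii) follows. ∎

**Remark 4.2** (Comparison with the independent case). Suppose that $\mathsf H_0$ holds with $h>1/2$ in Proposition 4.1. A test that compares $\sqrt n\,\delta_n(1)$ with a threshold bounded in probability, as the test of [3] does, then rejects with probability tending to $1/2$. The test in (ii) needs no knowledge of $h$, $c_n$, $N$ or $Q$. Its level is established only in the iterated limit.

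## Appendix A. Technical results

**Lemma A.1.** *Assume (B1). Almost surely, $S_n\asymp n$ and $\|Z_{\cdot,i}\|_\ell=O(2^{-\ell}H_{2^\ell,i})=O(1)$. Moreover, there are random $c,\gamma>0$ such that*
$$H_{n',i}\ge c\,(n'/n)^\gamma H_{n,i}\qquad(1\le n\le n'). \tag{11}$$

*Proof.* Since $\Delta S_n\le V_n$, we have $S_n=O(n)$. Fix a color and drop its index. Put
$$p_n=(A_n\wedge1)X_n/N_n\le1\wedge\Delta H_n,\qquad U_n=p_n/H_{n-1},\qquad\bar H_n=H_0+\sum_{j\le n}p_j\le H_n .$$
Then
$$\sum_nU_n^2\le\sum_n\frac{p_n}{\bar H_{n-1}^2}\le\Big(1+\frac1{H_0}\Big)\sum_n\Big(\frac1{\bar H_{n-1}}-\frac1{\bar H_n}\Big)\le\frac{H_0+1}{H_0^2}.$$
So the martingale with increments $U_n-(A_n\wedge1)/S_{n-1}$ is bounded in $L^2$. Also $\log(H_n/H_{n-1})\ge U_n-U_n^2$. Hence there is a finite random $\eta\ge0$ such that, for all colors and all $n\le n'$,
$$\log\frac{H_{n',i}}{H_{n,i}}\ge\sum_{n<j\le n'}\frac{A_{j,i}\wedge1}{S_{j-1}}-\eta. \tag{12}$$

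By (B1), there is a random integer $a\ge2$ such that $\sum_{n<j\le an}(A_{j,i}\wedge1)\ge n$ for all $i$ and all large $n$. Applying (12) to the most frequent color at time $n$ gives
$$S_{an}\ge d^{-1}S_n\exp(n/S_{an}-\eta).$$
For $s_\ell=S_{a^\ell}/a^\ell$ and large $\ell$, this implies
$$s_{\ell+1}\ge s_\ell\wedge\big[a(\eta+\log(da))\big]^{-1}.$$
So $\inf_\ell s_\ell>0$, and $S_n\asymp n$ by monotonicity.

For large $k$, the window $(k,ak]$ contributes at least $k/S_{ak}$ to the sum in (12), and this is bounded away from $0$. The interval $(n,n']$ contains $\lfloor\log_a(n'/n)\rfloor$ disjoint windows of this form. This proves (11).

Finally,
$$\Delta Z_{j,i}=(\Delta H_{j,i}-Z_{j-1,i}\Delta S_j)/S_j. \tag{13}$$
Summing absolute values over $I_\ell$, where $S_j\asymp2^\ell$, gives the bound on $\|Z_{\cdot,i}\|_\ell$. ∎

**Lemma A.2.** *Assume (B1) and (B2). The following hold almost surely.*

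*(a) The sequence $\log H_{n,i}-\sum_{j\le n}\Delta L_{j,i}/S_{j-1}$ converges.*

*(b) $S-\widetilde S$ is negligible, where $\widetilde S_n=1+\sum_{j\le n}\sum_iZ_{j-1,i}\Delta L_{j,i}$.*

*(c) In (a), $S$ may be replaced by any positive sequence $S'$ such that $S-S'$ is negligible.*

*(d) If $L_{n,i}/T_n\to m_i$, then $\widehat m_{n,i}\to m_i$.*

*Proof.* (a) Let $U_n$ be either $A_{n,i}X_{n,i}/H_{n-1,i}$ or $X_{n,i}/H_{n-1,i}$. By (2),
$$E[U_n\wedge U_n^2|\mathcal H_{n-1}]\le\frac{V_n}{S_{n-1}}\Big(1\wedge\frac{V_n}{H_{n-1,i}}\Big).$$
This is summable by Lemma A.1 and (B2), so Lemma B.1 applies to both choices. For the first choice, the conditional mean is $\Delta L_{n,i}/S_{n-1}$ and $|\Delta\log H_{n,i}-U_n|\le U_n^2$. This gives (a).

(b) The increments of $S-\widetilde S$ are martingale differences bounded by $V_j$. Split them according to the $\mathcal H_{j-1}$-measurable event $\{V_j\le j^{1/4}\}$. Those on this event sum to $o(n^{7/8})$, by martingale convergence and Kronecker's lemma. The others form a negligible sum, because (B2) gives
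$$\sum_nn^{-2}\sum_{j\le n}V_j\mathbf 1_{\{V_j>j^{1/4}\}}\le2\sum_j\frac{V_j}j\mathbf 1_{\{V_j>j^{1/4}\}}<\infty .$$

(c) We have $S_n'\sim S_n$. By (B1), the block $I_\ell$ contributes $O(2^{-\ell}(S-S')^*_{2^\ell})$ to $\sum_jV_j|1/S_{j-1}-1/S'_{j-1}|$. These contributions are summable.

(d) Let $x_n=\sum_{j\le n}N_j(A_{j,i}-m_i)$, which is $o(S_n)$. The two choices of $U_n$ in (a) and Kronecker's lemma give
$$\sum_{j\le n}X_{j,i}(A_{j,i}-m_i)=\sum_{j\le n}Z_{j-1,i}\Delta x_j+o(H_{n,i}).$$
By (13) and (14), the last sum is bounded in absolute value by
$$\frac{|x_n|}{S_n}H_{n,i}+\sum_{j\le n}\frac{|x_j|}{S_j}\big(\Delta H_{j,i}+Z_{j-1,i}\Delta S_j\big).$$
Summing over dyadic blocks and using (11), we get $\sum_{j\le n}Z_{j-1,i}\Delta S_j=O(H_{n,i})$. As $H_{n,i}\to\infty$, the bound is $o(H_{n,i})$. Thus $H_{n,i}-m_iT_{n,i}=o(H_{n,i})$, which proves (d). ∎

## Appendix B. Some auxiliary results

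We use two classical facts [5, Chapter 2]. A series of martingale differences converges almost surely where the conditional variances are summable. A series of nonnegative adapted terms converges almost surely where the conditional means are summable. By stopping, only the conditional moments need to be finite.

**Lemma B.1.** *Let $U_n\ge0$ be adapted, with $\sum_nE[U_n\wedge U_n^2|\mathcal H_{n-1}]<\infty$ almost surely. Then $\sum_nU_n^2$ and $\sum_n(U_n-E[U_n|\mathcal H_{n-1}])$ converge almost surely.*

*Proof.* Apply the first fact to the centered variables $U_n\mathbf 1_{\{U_n\le1\}}$. Apply the second to $U_n\mathbf 1_{\{U_n>1\}}$ and to $U_n\wedge U_n^2$. ∎

For real sequences with $x_0=0$, summation by parts reads
$$\sum_{j=1}^nw_{j-1}\Delta x_j=w_nx_n-\sum_{j=1}^nx_j\Delta w_j. \tag{14}$$

**Lemma B.2.** *(a) For $n\le2^\ell$, the sum (14) is at most $\sum_{r\le\ell}\|w\|_r\,x^*_{2^r\wedge n}$ in absolute value. It converges if $\sum_r\|w\|_r\,x^*_{2^r}<\infty$.*

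*(b) Let $x$ be negligible. Then (14) is negligible if $\|w\|_\ell=O(1)$, and convergent if $\|w\|_\ell=O(2^{-\ell})$.*

*(c) Let $0<\rho\le1$. If $j^{1-\rho}w_j\to w$, $n^{-1}\sum_{j\le n}u_j\to u$ and $\sum_{j\le n}|u_j|=O(n)$, then $n^{-\rho}\sum_{j\le n}w_ju_j\to wu/\rho$. For arbitrary $u_j\ge0$,*
$$\limsup_nn^{-\rho}\sum_{j\le n}j^{\rho-1}u_j\le\rho^{-1}\limsup_nn^{-1}\sum_{j\le n}u_j .$$

*Proof.* For (a), split the right side of (14) into dyadic blocks. Part (b) follows from (a) and $\sum_{\ell\ge r}2^{-\ell}=2^{1-r}$. For (c), sum by parts against the nonincreasing weights $j^{\rho-1}$. Replacing $w_j$ by $wj^{\rho-1}$ costs $o(n^\rho)$. ∎

## Appendix C. Stable convergence

Random elements $Y_n$ converge *stably* to $Y$, defined on an extension of the probability space, if $E[\eta f(Y_n)]\to E[\eta f(Y)]$ for every bounded continuous $f$ and every bounded random variable $\eta$ on the original space. Such convergence holds jointly with any variables that converge in probability. It is *mixing* if $Y$ is independent of the original space.

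In (C3), weak convergence is automatically mixing when the environment is independent, or stationary and ergodic (see [15] for the latter). Indeed, deleting or shifting out finitely many terms changes $G^{(n)}$ uniformly by $o_P(1)$. For bounded Lipschitz $f$, every weak $L^2$ limit point of $f(G^{(n)})$ is therefore tail measurable in the first case and shift invariant in the second. In both cases it is constant.

**Theorem C.1** ([5, Corollary 3.1]). *For each $n$, let $(U_{n,j})_{j\le n}$ be square-integrable martingale differences for a fixed filtration $(\mathcal F_j)$. Suppose that, in probability and for all $\varepsilon>0$,*
$$\sum_jE[U_{n,j}^2|\mathcal F_{j-1}]\to v<\infty,\qquad\sum_jE[U_{n,j}^2\mathbf 1_{\{|U_{n,j}|>\varepsilon\}}|\mathcal F_{j-1}]\to0 .$$
*Then $\sum_jU_{n,j}\to\mathcal N(0,v)$ stably.*

## References

1. P. Billingsley. *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.
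2. I. Crimaldi, P.-Y. Louis and I. G. Minelli. An urn model with random multiple drawing and random addition. *Stochastic Process. Appl.* 147:270–299, 2022.
3. I. Crimaldi, P.-Y. Louis and I. G. Minelli. Statistical test for an urn model with random multidrawing and random addition. *Stochastic Process. Appl.* 158:342–360, 2023. Statements are quoted from arXiv:2206.05515, June 2022.
4. Y. N. Dowker and P. Erdős. Some examples in ergodic theory. *Proc. London Math. Soc.* (3) 9:227–241, 1959.
5. P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
6. R. Ibragimov and U. K. Müller. $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28:453–468, 2010.
7. J. Istas and G. Lang. Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* 33:407–436, 1997.
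8. C. May and N. Flournoy. Asymptotics in response-adaptive designs generated by a two-color, randomly reinforced urn. *Ann. Statist.* 37:1058–1078, 2009.
9. R. Pemantle and S. Volkov. Vertex-reinforced random walk on $\mathbf Z$ has finite range. *Ann. Probab.* 27:1368–1388, 1999.
10. M. S. Taqqu. Weak convergence to fractional Brownian motion and to the Rosenblatt process. *Z. Wahrsch. Verw. Gebiete* 31:287–302, 1975.
11. L. Yang, J. Hu, J. Li and Z. Bai. Asymptotic properties of a multicolored random reinforced urn model with an application to multi-armed bandits. arXiv:2406.10854, 2024.
12. L. Yang, X. Yan and D. Jiang. Asymptotic theory and sequential testing for adaptive bandits. arXiv:2602.22768, 2026.
13. L.-X. Zhang. Convergence of randomized urn models with irreducible and reducible replacement policy. arXiv:2204.04810, 2022.
14. L.-X. Zhang, F. Hu, S. H. Cheung and W. S. Chan. Multi-color randomly reinforced urn for adaptive designs. arXiv:0812.3699, 2008.
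15. R. Zweimüller. Mixing limit theorems for ergodic transformations. *J. Theoret. Probab.* 20:1059–1071, 2007.
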